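# Sharp Bounds on Discriminability in Terms of the Image Intraclass Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discriminability and the image intraclass correlation coefficient (I2C2) both summarize the repeatability of multivariate data. Wang et al. (2020) showed that, for univariate Gaussian random effects, each is a function of the other. In higher dimensions they bounded a moment approximation to discriminability, without controlling its error. We bound discriminability itself, in every dimension and for arbitrary covariance matrices. The univariate formula is the best possible lower bound in terms of I2C2 alone. If the effective ranks of the subject and noise covariances are also given, we find the exact supremum of discriminability. We also give a lower bound that is the exact minimum when these ranks are integers and the first does not exceed the second. The results follow from an inequality for each fixed pair of subjects, which requires Gaussian noise but allows any distribution of subject effects. Finally, we give a normal approximation with an explicit error bound, and show that the earlier approximation can err by more than 0.2.

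## 1 Introduction

A measurement is *repeatable* when replicates taken on one subject resemble each other more than they resemble measurements of other subjects. Numerical summaries of this property are used to compare acquisition protocols and processing pipelines, particularly in neuroimaging and genomics. Studies do not all report the same summary, so it is useful to know what one of them implies about another.

The classical summary is the intraclass correlation coefficient (ICC), the share of variance due to differences between subjects. I2C2 [9] extends it to vectors by replacing variances with traces. Discriminability [2] is defined through distances: it is the probability that a measurement is closer to its own replicate than to a measurement of someone else.

Wang, Bridgeford, Wang, Vogelstein and Caffo [11] derived an exact link between ICC and discriminability for scalar Gaussian data. For vectors, they replaced discriminability by a Satterthwaite approximation and placed that approximation between two functions of I2C2. This leaves open which values of discriminability are compatible with a given I2C2. We know of no later work that determines them.

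This manuscript determines those values and refines the answer using effective ranks. The main step is to show that, for a given total noise variance and effective rank, two subjects are hardest to distinguish when the noise is white on a subspace containing their difference. Section 2 reviews earlier work, Section 3 states the results, and Section 4 gives examples. The proofs are in the appendices.

## 2 Review of Existing Results

### 2.1 Intraclass Correlation Coefficients

Consider the random effect model

$$x_{it}=\mu+\mu_i+e_{it}\in\mathbb R^l. \tag{1}$$

The subject effects $\mu_i$ are IID. The errors $e_{it}$ are IID $N(0,\Sigma)$, with $\Sigma\ne0$, and are independent of the subject effects. We call (1) the *MANOVA model* if also $\mu_i\sim N(0,\Sigma_\mu)$ with $\Sigma_\mu\neq0$. The two matrices may be singular and need not commute. I2C2 and its odds are

$$\Lambda=\frac{\operatorname{tr}\Sigma_\mu}{\operatorname{tr}\Sigma_\mu+\operatorname{tr}\Sigma},\qquad \tau=\frac{\Lambda}{1-\Lambda}.$$

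When $l=1$, $\Lambda$ is the ICC. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The *effective ranks* are

$$k=\frac{\operatorname{tr}\Sigma_\mu}{\|\Sigma_\mu\|}\ge1,\qquad r=\frac{\operatorname{tr}\Sigma}{\|\Sigma\|}\ge1.$$

### 2.2 Discriminability

With Euclidean distance, discriminability is

$$D=P\big(\|x_{11}-x_{12}\|<\|x_{11}-x_{21}\|\big).$$

For the MANOVA model with $l=1$, Wang et al. [11] proved that $D=g(\Lambda)$, where

$$g(\Lambda)=\frac12+\frac1\pi\arctan\frac{\Lambda}{\sqrt{(1-\Lambda)(3+\Lambda)}}. \tag{2}$$

For general $l$ they considered the matrix

$$H=\begin{pmatrix}2\Sigma&-\Sigma\\ \Sigma&-2\Sigma-2\Sigma_\mu\end{pmatrix}.$$

Let $V_1,W_1$ be the sum and the sum of squares of its positive eigenvalues. Define $V_2,W_2$ in the same way from the absolute values of its negative eigenvalues, and put $\nu_j=V_j^2/W_j$. With $F_{a,b}$ denoting the $F$ distribution function, their approximation is $D\approx F_{\nu_1,\nu_2}(V_2/V_1)$, and they proved

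$$F_{\nu_1,\nu_2}(1+\tau)\le F_{\nu_1,\nu_2}(V_2/V_1)\le F_{\nu_1,\nu_2}(1+4\tau/3). \tag{3}$$

Section 4 shows that the middle term of (3) cannot be replaced by $D$.

### 2.3 Gaussian Quadratic Forms

Discriminability is the probability that an indefinite Gaussian quadratic form is positive. Székely and Bakirov [10] found extremal probabilities for nonnegative forms, and Roosta-Khorasani and Székely [8] gave majorization results for gamma sums. Hallman [4] treated nonnegative forms with a given effective rank and indefinite forms with given norms, obtaining gamma extremal laws in tail regions.

Our problem concerns noncentral indefinite forms at all probability levels, including those near $1/2$. We borrow two ideas from this literature. One is to compare with a gamma law of fractional shape. The other is to express the derivative along an interpolation as the slope of a density with two added exponential variables. We also use the classical method of counting sign changes [6].

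## 3 Relationships Between Discriminability and I2C2

Throughout, $G,G',G_j,\dots$ are standard normal and $E,E'$ are standard exponential. Distinct normal, exponential and chi-square variables in one expression are independent. Degrees of freedom may be fractional, and $\chi^2_r(\delta)$ has noncentrality $\delta$.

### 3.1 General Subject Effects

Let $D(\Delta)$ be the discriminability conditional on $\mu_1-\mu_2=\Delta$, so that $D=\mathbb E\,D(\mu_1-\mu_2)$. Put

$$p=\frac1{\sqrt3}+\frac12,\qquad q=\frac1{\sqrt3}-\frac12,$$

and for $y\ge0$ define

$$d_r(y)=P\big(\chi_r^2(2py)>\tilde\chi_r^2(2qy)\big),\qquad \bar d(y)=P(GG'<y)=\frac12+\frac1\pi\int_0^yK_0(t)\,dt.$$

Here $K_0$ is the modified Bessel function of the second kind.

**Theorem 1 (Bounds for a Fixed Pair of Subjects).** *Assume model (1), and let $y=\|\Delta\|^2/(2\sqrt3\,\|\Sigma\|)$.*

*(a) For every $\Delta$,*

$$d_r(y)\le D(\Delta)\le\bar d(y).$$

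*(b) The lower bound is attained when $\Sigma$ is a multiple of an orthogonal projection whose range contains $\Delta$. For every real $r\ge1$ and $y\ge0$, the upper bound is the supremum over all $l,\Sigma,\Delta$ with these values of $r$ and $y$.*

*(c) For $r\ge1$, $d_r$ is increasing and concave. For $t\ge0$, the function $r\mapsto d_r(rt)$ is non-decreasing on $[1,\infty)$.*

Averaging (a) over $\Delta$ bounds $D$ for any distribution of subject effects, with no moment conditions. Since $y=r\|\Delta\|^2/(2\sqrt3\operatorname{tr}\Sigma)$, part (c) says that the lower bound improves as a fixed total noise variance is spread over more directions. Related convexity properties of error rates are studied in communication theory [7].

### 3.2 Gaussian Subject Effects

Define two increasing functions of I2C2:

$$L_{k,r}(\Lambda)=\mathbb E\,d_r\!\left(\frac{r\tau}{\sqrt3}\cdot\frac{\chi_k^2}{k}\right),\qquad
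U_{k,r}(\Lambda)=\mathbb E\,\bar d\!\left(\frac{r\tau}{\sqrt3}\cdot\frac{\chi_1^2+k-1}{k}\right).$$

**Theorem 2 (Range of Discriminability).** *Under the MANOVA model,*

$$L_{k,r}(\Lambda)\le D\le U_{k,r}(\Lambda). \tag{4}$$

*Moreover:*

*(a) As $l,\Sigma,\Sigma_\mu$ vary with $(\Lambda,k,r)$ fixed, the values of $D$ form an interval with supremum $U_{k,r}(\Lambda)$. If $k\le r$ are integers, its minimum is $L_{k,r}(\Lambda)$.*

*(b) $L_{k,r}(\Lambda)$ is non-decreasing in $k$ and in $r$.*

*(c) Suppose $k\le r$. Put $\theta=r\tau/k$, $\alpha=\sqrt{(\theta+1)(\theta+3)}+\theta$ and $\beta=\alpha-2\theta$. Then, with $\chi_0^2=0$,*

$$L_{k,r}(\Lambda)=P\big(\alpha\chi_k^2+\sqrt3\,\chi^2_{r-k}>\beta\tilde\chi_k^2+\sqrt3\,\tilde\chi^2_{r-k}\big),$$

*where the four chi-square variables are independent.*

By (b), lower bounds on the effective ranks suffice for a lower bound on $D$. Taking a common lower bound for the two ranks gives an $F$ distribution.

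**Corollary 3 (The Univariate Link Is the Worst Case).** *Under the MANOVA model, for every real $m$ with $1\le m\le\min(k,r)$,*

$$D\ \ge\ F_{m,m}\!\left(\frac{\sqrt{3-2\Lambda}+\Lambda}{\sqrt{3-2\Lambda}-\Lambda}\right)\ \ge\ g(\Lambda). \tag{5}$$

*The first inequality is an equality when $\Sigma$ and $\Sigma_\mu$ are multiples of the same orthogonal projection of rank $m$. Over all MANOVA models with a given $\Lambda\in(0,1)$, the set of values of $D$ is exactly $[g(\Lambda),1)$.*

### 3.3 High-Dimensional Noise

The interval (4) can be wide, and Theorem 2(a) shows that this is unavoidable. More can be said when no single direction dominates $\|\Sigma\|_F$. Let $\Phi$ be the standard normal distribution function.

**Theorem 4 (Approximation with an Error Bound).** *Let $\varepsilon=\|\Sigma\|/\|\Sigma\|_F$. Under model (1), for any distribution of subject effects,*

$$\left|D-\mathbb E\,\Phi\!\left(\frac{\|\mu_1-\mu_2\|^2}{2\sqrt3\,\|\Sigma\|_F}\right)\right|\le\frac32\varepsilon .$$

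*Under the MANOVA model, with noise dispersion $\nu=(\operatorname{tr}\Sigma)^2/\operatorname{tr}(\Sigma^2)$,*

$$\left|D-\Phi\big(\tau\sqrt{\nu/3}\big)\right|\le\frac32\varepsilon+\frac1{\sqrt{2k}}.$$

This is a quantitative form, for discriminability, of the familiar concentration of distances in high dimensions [5]. As $\varepsilon\to0$ and $k\to\infty$, discriminability is determined by I2C2 and the noise dispersion.

## 4 Examples

### 4.1 Exchangeable Correlations

The MANOVA simulations in [11] use $l=10$, $\Sigma=5Q$ and $\Sigma_\mu=3Q$, where $Q$ is the correlation matrix with all off-diagonal entries $1/2$. Here $\Lambda=3/8$ and $k=r=20/11$. I2C2 alone guarantees $D\ge g(3/8)\approx0.580$. Using the effective ranks, (5) gives $D\ge F_{20/11,\,20/11}(5/3)\approx0.618$.

### 4.2 One Subject Factor in White Noise

Let $\Sigma=I_l$, and let $\Sigma_\mu$ have a single nonzero eigenvalue $\theta=c\sqrt l$. By Theorem 4, $D\to\mathbb E\,\Phi(cG^2/\sqrt3)$ as $l\to\infty$. This limit tends to $1$ as $c\to\infty$.

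The eigenvalues of $H$ are $\beta$, $-\alpha$, and $l-1$ copies each of $\pm\sqrt3$. Here $\beta\to2$ and $\alpha\sim2c\sqrt l$, so $\nu_1\sim l$ and $\nu_2\sim3l/(3+4c^2)$. If $X$ has distribution $F_{\nu_1,\nu_2}$, the central limit theorem shows that $\sqrt l\,(X-1)$ converges to $N(0,4+8c^2/3)$. Since $\tau=c/\sqrt l$, the right side of (3) tends to

$$\Phi\!\left(\frac{4c/3}{\sqrt{4+8c^2/3}}\right)<\Phi\big(\sqrt{2/3}\big)<0.793 .$$

Taking $c$ large and then $l$ large, $D$ exceeds all three terms of (3) by more than $0.2$.

## 5 Discussion

Under the MANOVA model, a high I2C2 guarantees high discriminability in every dimension, and the guarantee is exactly the univariate formula. The converse fails: any positive I2C2 is compatible with discriminability arbitrarily close to one. The two measures can therefore rank processing pipelines differently even when the model is correct. Theorems 2 and 4 quantify how the covariance spectra produce such differences.

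The results assume Gaussian noise and Euclidean distance, and they concern population quantities. The lower bound in (4) is valid for all $k$ and $r$, but we prove it optimal only for integers $k\le r$. The upper bound is optimal when the dimension is unrestricted. We have not determined the exact infimum for other $k$ and $r$, or the exact supremum in a fixed dimension.

## Appendix A: A Representation of Discriminability

Fix $\Delta$. The vectors $\xi=(e_{12}-e_{21})/\sqrt2$ and $\eta=(2e_{11}-e_{12}-e_{21})/\sqrt6$ are independent $N(0,\Sigma)$, and

$$\|x_{11}-x_{21}\|^2-\|x_{11}-x_{12}\|^2=2\sqrt3\,\big\langle\Delta/\sqrt2+\xi,\ \Delta/\sqrt6+\eta\big\rangle .$$

Let $Z$ be this quantity divided by $2\sqrt3\|\Sigma\|$, so that $D(\Delta)=P(Z>0)$.

Work in an eigenbasis of $\Sigma$. Let $1=b_1\ge\dots\ge b_l\ge0$ be the eigenvalues of $\Sigma/\|\Sigma\|$, and put $y_j=\Delta_j^2/(2\sqrt3\|\Sigma\|)$. Then $\sum b_j=r$ and $\sum y_j=y$. The vectors $(\xi\pm\eta)/2$ are independent $N(0,\Sigma/2)$, so polarization gives

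$$Z\overset d=\sum_j\Big[\big(\sqrt{py_j}+\sqrt{b_j/2}\,G_j\big)^2-\big(\sqrt{qy_j}+\sqrt{b_j/2}\,G_j'\big)^2\Big]. \tag{6}$$

We will use $p-q=1$, $p+q=2/\sqrt3$ and $p/q=7+4\sqrt3>13$. Define

$$\lambda(u)=-\tfrac12\log(1+u^2),\qquad
\ell_b(u)=\frac{\mathrm ipu}{1-\mathrm ibu}-\frac{\mathrm iqu}{1+\mathrm ibu}
=\frac{\mathrm iu}{1-\mathrm ibu}-\frac{2qbu^2}{1+b^2u^2}.$$

By (6), the characteristic function of $Z$ is

$$\exp\Big\{\sum_j\lambda(b_ju)+\sum_jy_j\ell_{b_j}(u)\Big\}. \tag{7}$$

The second expression for $\ell_b$ shows that

$$Z\overset d=M+\sqrt{S_0+S_1}\;G, \tag{8}$$

where $M,S_0,S_1,G$ are independent and:

- $S_0=\sum_j b_j^2G_j^2$;
- $M$ is a sum over $j$ of independent compound Poisson variables with rates $y_j/b_j$ and jumps distributed as $b_jE$;
- $S_1$ is a sum over $j$ of independent compound Poisson variables with rates $2qy_j/b_j$ and jumps distributed as $2b_j^2E$.

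An index with $b_j=0$ contributes the constant $y_j$ to $M$ and nothing to $S_1$. In particular,

$$\mathbb EM=y,\qquad \operatorname{var}M\le2y,\qquad \mathbb ES_1\le4qy. \tag{9}$$

Call $\psi$ a *normal mixture* if $\psi(u)=\mathbb Ee^{-Su^2/2}$ for some random $S\ge0$. Products of normal mixtures are normal mixtures. So is $e^{c\lambda(bu)}$ for $c\ge0$, with $S=b^2\chi_c^2$.

If a continuous random variable has characteristic function $\varphi$, write $\Pi[\varphi]$ for the probability that it is positive. The inversion formula [3] reads

$$\Pi[\varphi]=\frac12+\frac1\pi\int_0^\infty\frac{\operatorname{Im}\varphi(u)}u\,du, \tag{10}$$

and the integral converges absolutely wherever we use it. By the definition of $d_r$,

$$d_r(y)=\Pi\big[e^{r\lambda+y\ell_1}\big]. \tag{11}$$

We also need standard facts about Bessel functions. The product $GG'$ has characteristic function $e^\lambda$ and density $\omega(x)=K_0(|x|)/\pi$. For $x>0$ we have $K_0'=-K_1$, $(xK_1)'=-xK_0$, and

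$$K_0(x)=\int_1^\infty\frac{e^{-xs}}{\sqrt{s^2-1}}\,ds=\frac{e^{-x}}{\sqrt x}\int_0^\infty\frac{e^{-s}}{\sqrt{s(2+s/x)}}\,ds .$$

Hence, on $(0,\infty)$, $\omega$ is convex, $e^x\omega(x)$ is decreasing, and $\sqrt x\,e^x\omega(x)$ is increasing. The singularity of $\omega$ at zero is logarithmic.

## Appendix B: Aligning the Subject Difference with the Noise

We pass from (7) to (11) in two steps, neither of which increases $\Pi$. The first replaces each $\ell_{b_j}$ by $\ell_1$.

**Lemma 5 (Comparison of Slopes).** *Let $0<b\le1$, and let $h$ be the density of $GG'+E+bE'$. Then for $x>0$,*

$$h'(-x)\ge0\quad\text{and}\quad h'(x)\le13\,h'(-x).$$

*Proof.* Put $\zeta(x)=|x|K_1(|x|)/\pi$, so that $\zeta'=-x\omega$ and $x\omega'=-\zeta$. The density $h_0$ of $GG'+E$ is the integrable solution of $h_0+h_0'=\omega$. Therefore

$$h_0=\zeta+x\omega,\qquad h_0'=(1-x)\omega-\zeta .$$

Since $e^s\omega(s)$ decreases and $\mathbb Ee^{-E}=1/2$,

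$$h_0'(-s)=\omega(s)-\mathbb E\,\omega(s+E)\ge\tfrac12\omega(s),\qquad s>0. \tag{12}$$

Convolution with the density of $bE'$ gives, for all real $x$,

$$h'(x)=\frac{e^{-x/b}}b\int_{-\infty}^xh_0'(s)e^{s/b}\,ds=\frac1{b^2}\int_0^\infty\big[h_0(x)-h_0(x-t)\big]e^{-t/b}\,dt. \tag{13}$$

Together, (12) and (13) prove the first assertion.

*The case $x\ge3/2$.* Differentiation verifies the identity

$$\int_{-\infty}^xh_0'(s)e^s\,ds=e^x\Big[\tfrac23(1-x)\zeta(x)+x\big(1-\tfrac23x\big)\omega(x)\Big],$$

and the right side is negative for $x\ge3/2$. For $s>0$ we have $(e^sh_0'(s))'=e^s\omega'(s)<0$. With (12), this shows that $h_0'$ changes sign once, from positive to negative, at some point $s_0$. Because $e^{s(1/b-1)}$ is non-decreasing,

$$\int_{-\infty}^xh_0'(s)e^{s/b}\,ds\le e^{s_0(1/b-1)}\int_{-\infty}^xh_0'(s)e^s\,ds\le0 .$$

Thus $h'(x)\le0$.

*The case $0<x<3/2$.* Put $R(t)=h_0(-x)-h_0(-x-t)$. By (13), it suffices to prove that $h_0(x)-h_0(x-t)\le13R(t)$ for all $t>0$.

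Since $\sqrt x\,e^x\omega(x)$ increases,

$$\omega(3x/2)\ge\sqrt{2/3}\,e^{-3/4}\,\omega(x)\ge\omega(x)/3 .$$

Let $t_*=\min(t,x)$. By (12) and the convexity of $\omega$,

$$R(t)\ge\frac12\int_x^{x+t_*}\omega(s)\,ds\ge\frac{t_*}2\,\omega(x+t_*/2)\ge\frac{t_*}6\,\omega(x).$$

If $t<x$, we use that $\zeta$ and $\omega$ decrease on $(0,\infty)$ to get

$$h_0(x)-h_0(x-t)\le x\omega(x)-(x-t)\omega(x-t)\le t\,\omega(x)\le6R(t).$$

If $t\ge x$, then $h_0(x-t)\ge h_0(-x-t)$ by (12), and so

$$h_0(x)-h_0(x-t)\le h_0(x)-h_0(-x)+R(t)=2x\omega(x)+R(t)\le13R(t).\qquad\square$$

**Lemma 6 (Alignment).** *Let $\psi$ be a normal mixture, $0<b_j\le1$, $y_j\ge0$ and $y=\sum_j y_j$. Then*

$$\Pi\big[\psi\,e^{\lambda+\sum_jy_j\ell_{b_j}}\big]\ge\Pi\big[\psi\,e^{\lambda+y\ell_1}\big].$$

*Proof.* For $t\in[0,1]$ let

$$\varphi_t=\psi\exp\Big\{\lambda+\sum_jy_j\big[(1-t)\ell_{b_j}+t\ell_1\big]\Big\}.$$

As in (8), $\varphi_t$ is the characteristic function of $GG'+T$. Here $T$ is independent of $GG'$, and its law is a mixture of laws $N(a,v)$ with $a,v\ge0$.

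Direct calculation gives $\ell_1-\ell_b=-(1-b)u^2c_b(u)$, where

$$c_b(u)=\frac p{(1-\mathrm iu)(1-\mathrm ibu)}+\frac q{(1+\mathrm iu)(1+\mathrm ibu)}.$$

Let $f_j$ be the function with Fourier transform $\int e^{\mathrm iux}f_j(x)\,dx=c_{b_j}(u)\varphi_t(u)$. This transform is $O(|u|^{-3})$ uniformly in $t$. So $f_j$ is continuously differentiable, and we may differentiate (10) under the integral:

$$\frac d{dt}\Pi[\varphi_t]=-\sum_j\frac{y_j(1-b_j)}\pi\int_0^\infty u\operatorname{Im}(c_{b_j}\varphi_t)\,du=-\sum_jy_j(1-b_j)f_j'(0).$$

It remains to show that $f_j'(0)\ge0$. We have $f_j(x)=\mathbb E\gamma(x-T)$, where $\gamma(x)=p\,h(x)+q\,h(-x)$ and $h$ is the density in Lemma 5 with $b=b_j$. For $x>0$, that lemma and $p>13q$ give

$$\gamma'(-x)=p\,h'(-x)-q\,h'(x)\ge0 .$$

Also $\gamma(x)-\gamma(-x)=h(x)-h(-x)\ge0$ for $x>0$, because $h$ is a mixture of right translates of the symmetric unimodal density $\omega$.

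Thus $\gamma$ is the sum of the symmetric unimodal function $\gamma(-|x|)$ and a nonnegative function supported on $[0,\infty)$. Convolve each with $N(a,v)$, where $a\ge0$. The first becomes symmetric and unimodal about $a$. The second becomes a positive mixture of normal densities with nonnegative means, or vanishes on $(-\infty,0]$ if $v=0$. Both results are non-decreasing on $(-\infty,0]$. Hence so is $f_j$, and $f_j'(0)\ge0$. $\square$

## Appendix C: Flattening the Noise Spectrum

The second step replaces one degree of freedom at scale $b$ by $b$ degrees of freedom at scale one.

**Lemma 7 (An Integral Inequality).** *For $0\le b\le1$,*

$$\int_0^\infty\frac{(1+b^2u^2)^{-1/2}}{1+u^2}\,du\ \ge\ \int_0^\infty\frac{(1+u^2)^{-b/2}}{1+u^2}\,du .$$

*Proof.* Write $(1+b^2u^2)^{-1/2}=\frac2\pi\int_0^\infty\cos(but)K_0(t)\,dt$. The left side then equals $\int_0^\infty e^{-bt}K_0(t)\,dt$. The substitution $1+u^2=e^{2t}$ turns the right side into $\int_0^\infty e^{-bt}w(t)\,dt$, where $w(t)=(e^{2t}-1)^{-1/2}$. The two sides agree at $b=0$ and $b=1$, so

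$$\int_0^\infty(K_0-w)\,dt=\int_0^\infty e^{-t}(K_0-w)\,dt=0. \tag{14}$$

We next find the sign pattern of $K_0-w$. Let $W=t(K_0w'-K_0'w)$. Using $w'=-w-w^3$ and $(tK_0')'=tK_0$, we obtain

$$W'=K_0\,(4w^3+3w^5)\,\sigma(e^{2t}-1),\qquad \sigma(x)=\frac12\log(1+x)-\frac{x(x+1)}{4x+3}.$$

Here $\sigma(0)=0$, $\sigma(\infty)=-\infty$, and

$$\sigma'(x)=\frac{(1+2x)(3-4x^2)}{2(1+x)(4x+3)^2}.$$

So $\sigma$ is first positive and then negative. Thus $W$ first increases and then decreases to its limit $0$. It therefore changes sign at most once, and only from negative to positive.

Now $(w/K_0)'=W/(tK_0^2)$, and $w/K_0\to\infty$ at both $0$ and $\infty$. Hence $w/K_0$ decreases and then increases. By (14), there are $0<t_1<t_2<\infty$ such that $K_0-w$ is positive on $(t_1,t_2)$ and nonpositive elsewhere.

Let $A$ be the affine function that agrees with $x\mapsto x^b$ at $e^{-t_1}$ and $e^{-t_2}$. By concavity, $e^{-bt}-A(e^{-t})$ is nonnegative on $(t_1,t_2)$ and nonpositive elsewhere. Using (14),

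$$\int_0^\infty e^{-bt}(K_0-w)\,dt=\int_0^\infty\big[e^{-bt}-A(e^{-t})\big](K_0-w)\,dt\ge0.\qquad\square$$

**Lemma 8 (Flattening).** *Let $\psi$ be a normal mixture, $0<b\le1$ and $y\ge0$. Then*

$$\Pi\big[\psi\,e^{\lambda(b\,\cdot)+y\ell_1}\big]\ge\Pi\big[\psi\,e^{b\lambda+y\ell_1}\big].$$

*Proof.* Assume $b<1$. Let $S=b^2\chi_1^2$, $S^*=\chi_b^2$, $X=\sqrt S\,G$ and $X^*=\sqrt{S^*}\,G$. The characteristic functions of $X$ and $X^*$ are $e^{\lambda(b\,\cdot)}$ and $e^{b\lambda}$. The function

$$\delta(x)=P(X^*>x)-P(X>x)$$

is bounded, continuous and odd. By symmetry, the claim is that $\mathbb E\delta(T)\ge0$ when $T$ has characteristic function $\psi e^{y\ell_1}$.

As in (8), $T$ is a centered normal scale mixture plus an independent Poisson number of standard exponentials. The event that there are no exponentials contributes zero, since $\delta$ is odd. Otherwise, condition on the normal variance, the number of exponentials, and all exponentials but one. It then suffices to prove

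$$\mathbb E\,\delta(a+\sqrt v\,G+E)\ge0\qquad(a,v\ge0). \tag{15}$$

*The case $a=v=0$.* If $Y$ is continuous and symmetric with characteristic function $\varphi$, then (10) gives $P(Y+E>0)=\frac12+\frac1\pi\int_0^\infty\varphi(u)(1+u^2)^{-1}du$. So Lemma 7 states exactly that

$$\int_0^\infty\delta(x)e^{-x}\,dx\ge0. \tag{16}$$

*The sign of $\delta$.* The ratio of the density of $S^*$ to that of $S$ is proportional to $s^{(b-1)/2}e^{s(b^{-2}-1)/2}$. It is log-convex and tends to infinity at both ends of $(0,\infty)$. The difference of the densities therefore has sign pattern $+,-,+$. Hence $\rho(s)=P(S^*>s)-P(S>s)$ is negative on some interval $(0,s_0)$ and positive on $(s_0,\infty)$. For $x>0$, integration by parts gives

$$\frac{2\sqrt{2\pi}}x\,e^{x^2/(2s_0)}\,\delta(x)=\int_0^\infty\rho(s)\,s^{-3/2}\exp\Big\{\frac{x^2}2\Big(\frac1{s_0}-\frac1s\Big)\Big\}\,ds .$$

The integrand is non-decreasing in $x$ for every $s$, and the integral tends to $+\infty$ with $x$. So there is a finite $x_0\ge0$ with $\delta\le0$ on $(0,x_0)$ and $\delta\ge0$ on $(x_0,\infty)$.

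*General $a$ and $v$.* By continuity we may take $v>0$. Let $n$ be the $N(a,v)$ density and $f$ the density of $a+\sqrt v\,G+E$, so that $f+f'=n$. Put $\Omega(x)=e^x[f(x)-f(-x)]$. For $x\ge0$ we have $f(-x)=\mathbb E\,n(-x-E)\le n(-x)\le n(x)$, and therefore

$$\Omega'(x)=e^x\big[n(x)+n(-x)-2f(-x)\big]\ge0 .$$

Also $\Omega(0)=0$. By (16), the left side of (15) equals

$$\int_0^\infty\delta(x)e^{-x}\,\Omega(x)\,dx\ \ge\ \Omega(x_0)\int_0^\infty\delta(x)e^{-x}\,dx\ \ge\ 0.\qquad\square$$

## Appendix D: Proof of Theorem 1

**The lower bound.** Suppose first that all $b_j>0$. Since $b_1=1$, Lemma 6 applies to (7) and replaces $\sum_jy_j\ell_{b_j}$ by $y\ell_1$. Lemma 8, applied to one index at a time, then replaces each $\lambda(b_j\,\cdot)$ by $b_j\lambda$. No step increases $\Pi$, and the end result is $d_r(y)$ by (11). Singular $\Sigma$ follows by letting some of the $b_j$ decrease to zero, because the limiting laws have no atoms.

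**The upper bound.** By (8), $Z\overset d=GG'+Y+M$ with independent terms and $Y$ symmetric. Adding an independent variable to the symmetric unimodal variable $GG'$ cannot increase the probability of a centered interval [1]. Also, $\bar d$ is concave on $[0,\infty)$. By Jensen's inequality and (9),

$$D(\Delta)=\tfrac12+\tfrac12P(|GG'+Y|<M)\le\mathbb E\,\bar d(M)\le\bar d(y).$$

**Sharpness.** If $\Sigma$ is a multiple of a projection whose range contains $\Delta$, then (7) equals $e^{r\lambda+y\ell_1}$. For the upper bound, take $N\ge r$, $\Sigma=\operatorname{diag}(1,\frac{r-1}NI_N,0)$ and $\Delta\in\ker\Sigma$. Then

$$Z\overset d=y+GG'+\frac{r-1}N\sum_{j=1}^NG_jG_j', \tag{17}$$

so $D(\Delta)\to\bar d(y)$ as $N\to\infty$.

**Monotonicity and concavity in $y$.** Put $\kappa=r/2\ge1/2$. Let $Y_a,Y_b'$ be independent unit-scale gamma variables with shapes $a,b$. The Poisson representation of the noncentral chi-square gives $d_r(y)=P(Y_{\kappa+I}>Y'_{\kappa+J})$, where $I,J$ are independent Poisson variables with means $py,qy$.

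Increasing $a$ by one, or $b$ by one, changes $P(Y_a>Y_b')$ by

$$\frac{\Gamma(a+b)\,2^{-a-b}}{\Gamma(a+1)\Gamma(b)}\qquad\text{or}\qquad-\frac{\Gamma(a+b)\,2^{-a-b}}{\Gamma(a)\Gamma(b+1)},$$

respectively. Set $A_i=p^i/(i!\,\Gamma(\kappa+i))$, $B_j=q^j/(j!\,\Gamma(\kappa+j))$ and $C_n=\sum_{i+j=n}A_iB_j$. Differentiating the Poisson mixture gives

$$d_r'(y)=e^{-(p+q)y}\sum_{n\ge0}\frac{\Gamma(r+n)}{2^{r+n}}\,y^n\sum_{i+j=n}A_iB_j\Big(\frac p{\kappa+i}-\frac q{\kappa+j}\Big).$$

We have $pA_{i-1}=i(\kappa+i-1)A_i$ and $qB_{j-1}=j(\kappa+j-1)B_j$. These recurrences show that the inner sum equals $\sum_{i+j=n+1}(i-j)A_iB_j$, and that

$$(p\pm q)\,C_n=\sum_{i+j=n+1}A_iB_j\big[i(\kappa+i-1)\pm j(\kappa+j-1)\big]. \tag{18}$$

With the minus sign, the bracket is $(i-j)(\kappa+n)$. Since $p-q=1$,

$$d_r'(y)=e^{-(p+q)y}\sum_{n\ge0}t_ny^n,\qquad t_n=\frac{\Gamma(r+n)\,C_n}{2^{r+n}(\kappa+n)}>0 .$$

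Thus $d_r$ is increasing. It is concave provided $Nt_N\le(p+q)t_{N-1}$ for all $N\ge1$, that is,

$$\frac{(p+q)C_{N-1}}{C_N}\ \ge\ \frac{N(r+N-1)(\kappa+N-1)}{2(\kappa+N)}=\frac N2(r+N-2)+\frac{N(1-\kappa)}{2(\kappa+N)}. \tag{19}$$

Let $\langle\cdot\rangle$ denote the average over $i+j=N$ with weights $A_iB_j/C_N$. By (18) with the plus sign, the left side of (19) equals

$$\frac N2(r+N-2)+\frac12\big\langle(i-j)^2\big\rangle .$$

Since $N(1-\kappa)/(\kappa+N)<1$, it suffices to show that $\langle(i-j)^2\rangle\ge1$. This is immediate for odd $N$. For $N=2m$,

$$\frac{A_{m+1}B_{m-1}}{A_mB_m}=\frac pq\cdot\frac m{m+1}\cdot\frac{\kappa+m-1}{\kappa+m}\ge\frac{13}6 .$$

So the term $i=j$ has weight at most $1/2$, while every other term has $(i-j)^2\ge4$. This proves (19).

**Monotonicity in $r$.** Fix $r\ge1$ and $y\ge0$. Let $\varphi=e^{r\lambda+y\ell_1}$, and define

$$\mathcal L[f]=\frac1\pi\int_0^\infty\operatorname{Im}\big(f(u)\varphi(u)\big)\,\frac{du}u .$$

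Apply Lemmas 6 and 8 with $\psi=e^{(r-1)\lambda}$. For $0<b\le1$ they give

$$\Pi\big[e^{r\lambda+y\ell_b}\big]\ge\Pi[\varphi],\qquad
\Pi\big[\varphi\,e^{\lambda(b\,\cdot)-\lambda}\big]\ge\Pi\big[\varphi\,e^{(b-1)\lambda}\big],$$

with equality at $b=1$. We take left derivatives at $b=1$ using (10). This is justified because the differentiated integrands are bounded near zero and are $O(u^{-3/2}\log u)$ at infinity, uniformly for $b\in[1/2,1]$. Since $\ell_b(u)=\ell_1(bu)/b$, we obtain

$$y\,\mathcal L[u\ell_1'-\ell_1]\le0,\qquad \mathcal L[u\lambda'-\lambda]\le0 .$$

Consequently,

$$\frac d{dc}\,d_{cr}(cy)\Big|_{c=1}=\mathcal L[r\lambda+y\ell_1]\ \ge\ \mathcal L\big[u(r\lambda+y\ell_1)'\big]=\frac1\pi\int_0^\infty\operatorname{Im}\varphi'(u)\,du=0,$$

because $\varphi(0)=1$ and $\varphi(\infty)=0$. $\square$

## Appendix E: Proofs of Theorem 2 and Corollary 3

**The bounds.** Let $1=a_1\ge\dots\ge a_l\ge0$ be the eigenvalues of $\Sigma_\mu/\|\Sigma_\mu\|$, so that $\sum a_j=k$. Put $\theta=r\tau/k=\|\Sigma_\mu\|/\|\Sigma\|$. Since $\Delta\sim N(0,2\Sigma_\mu)$,

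$$y\overset d=\frac\theta{\sqrt3}\sum_ja_jG_j^2 .$$

Theorem 1 gives $\mathbb E\,d_r(y)\le D\le\mathbb E\,\bar d(y)$. Conditioning on $G_1$ and applying Jensen's inequality gives $\mathbb E\,\bar d(y)\le U_{k,r}(\Lambda)$.

For the lower bound, take $B_j\sim\operatorname{Beta}(a_j/2,(1-a_j)/2)$, independent of each other and of the $G_j$. If $a_j\in\{0,1\}$, set $B_j=a_j$. Then $\mathbb EB_j=a_j$ and $B_jG_j^2\sim\chi^2_{a_j}$, so $\sum_jB_jG_j^2\sim\chi_k^2$. Since $d_r$ is concave, Jensen's inequality conditional on the $G_j$ gives

$$L_{k,r}(\Lambda)=\mathbb E\,d_r\Big(\frac\theta{\sqrt3}\sum_jB_jG_j^2\Big)\le\mathbb E\,d_r(y).$$

This proves (4).

**Part (a).** For integers $k\le r$, take $\Sigma=I_r$ and $\Sigma_\mu=\theta\operatorname{diag}(I_k,0_{r-k})$. Theorem 1(b) gives $D=L_{k,r}(\Lambda)$.

For arbitrary $k,r\ge1$ and an integer $N\ge\max(k,r)$, take

$$\Sigma=\operatorname{diag}\Big(1,\tfrac{r-1}NI_N,0_{N+1}\Big),\qquad\Sigma_\mu=\theta\operatorname{diag}\Big(0_{N+1},1,\tfrac{k-1}NI_N\Big).$$

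Then (17) holds conditionally on $\Delta$, and $y$ converges in distribution to $\theta(\chi_1^2+k-1)/\sqrt3$. Hence $D\to U_{k,r}(\Lambda)$ as $N\to\infty$.

It remains to show that the values form an interval. Any two models can be rescaled so that $\|\Sigma\|=1$, and padded with zero coordinates to a common dimension $l$. The covariance matrices with a given norm and trace form a connected set, since they are a continuous image of the product of $SO(l)$ and a convex set of ordered spectra. Finally, $D$ is continuous in $(\Sigma,\Sigma_\mu)$ because $Z$ has no atoms. So every value between two attained values is attained.

**Part (b).** Monotonicity in $r$ follows from Theorem 1(c). If $k'<k$, then $\chi_{k'}^2/k'\overset d=(kB/k')\,\chi_k^2/k$, with an independent $B\sim\operatorname{Beta}(k'/2,(k-k')/2)$. The factor $kB/k'$ has mean one, so concavity of $d_r$ gives $L_{k',r}\le L_{k,r}$.

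**Part (c).** Average $e^{r\lambda+y\ell_1}$ over $y=\theta\chi_k^2/\sqrt3$. Then replace $u$ by $\sqrt3\,u$, which leaves $\Pi$ unchanged. The resulting characteristic function is

$$(1+3u^2)^{-(r-k)/2}\,\big(1-2\mathrm i\theta u+(3+4\theta)u^2\big)^{-k/2}.$$

The second quadratic factors as $(1-\mathrm i\alpha u)(1+\mathrm i\beta u)$. So this is the characteristic function of

$$\tfrac12\big(\alpha\chi_k^2-\beta\tilde\chi_k^2+\sqrt3\,\chi^2_{r-k}-\sqrt3\,\tilde\chi^2_{r-k}\big).\qquad\square$$

**Proof of Corollary 3.** Theorem 2 gives $D\ge L_{m,m}(\Lambda)\ge L_{1,1}(\Lambda)$. By part (c) with $\theta=\tau$, we have $L_{m,m}(\Lambda)=F_{m,m}(\alpha/\beta)$, where

$$\frac\alpha\beta=\frac{\sqrt{3-2\Lambda}+\Lambda}{\sqrt{3-2\Lambda}-\Lambda}.$$

Since $F_{1,1}(x)=\frac12+\frac1\pi\arcsin\frac{x-1}{x+1}$, we get $L_{1,1}=g$. This proves (5), and the equality case follows from Theorem 1(b).

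For the last assertion, $g(\Lambda)$ is attained when $l=1$, and $D<1$ always holds because $\bar d<1$. Since $U_{1,r}(\Lambda)\to1$ as $r\to\infty$, Theorem 2(a) gives values arbitrarily close to one. In a common dimension, the covariance pairs with traces $\Lambda$ and $1-\Lambda$ form a convex set. By continuity, all intermediate values are attained. $\square$

## Appendix F: Proof of Theorem 4

Let $\phi=\Phi'$ and $c_0=\max_x x^2\phi(x)<0.3$. We use two elementary bounds. First, concavity of $\Phi$ on $[0,\infty)$ gives

$$|\Phi(ca)-\Phi(a)|\le\tfrac12\big(1-\min(c,1/c)\big),\qquad a\ge0,\ c>0. \tag{20}$$

Second, let $X\ge0$ have mean $a>0$, and put $X_t=(1-t)a+tX\ge(1-t)a$. Taylor's formula gives

$$0\le\Phi(a)-\mathbb E\Phi(X)=\mathbb E\Big[(X-a)^2\int_0^1(1-t)X_t\,\phi(X_t)\,dt\Big]\le\frac{c_0\operatorname{var}X}a. \tag{21}$$

Fix $\Delta\ne0$; for $\Delta=0$ the approximation is exact. Note that $\varepsilon^{-2}=\sum_j b_j^2$. In (8), put $z=\varepsilon y$, $\tilde M=\varepsilon M$ and $\tilde S_i=\varepsilon^2S_i$. Then

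$$D(\Delta)=\mathbb E\,\Phi\Big(\tilde M\big/\sqrt{\tilde S_0+\tilde S_1}\Big).$$

By (9) and the definition of $S_0$,

$$\mathbb E\tilde M=z,\quad\operatorname{var}\tilde M\le2\varepsilon z,\quad\mathbb E\tilde S_0=1,\quad\operatorname{var}\tilde S_0\le2\varepsilon^2,\quad\mathbb E\tilde S_1\le4q\varepsilon z .$$

We make three replacements in turn.

1. Replace $\tilde S_0$ by $1$. By (20), the expectation changes by at most $\frac12\mathbb E|\tilde S_0-1|\le\varepsilon/\sqrt2$.
2. Replace $\tilde M$ by $z$. By (21), applied conditionally on $\tilde S_1$, the change is at most $2c_0\varepsilon$.
3. Replace $\tilde S_1$ by $0$. For $v\ge1$ we have $|\partial_v\Phi(z/\sqrt v)|\le c_0/(2z)$, so the change is at most $2qc_0\varepsilon$.

The three errors sum to less than $3\varepsilon/2$. Thus $|D(\Delta)-\Phi(z)|\le3\varepsilon/2$, where $z=\|\Delta\|^2/(2\sqrt3\|\Sigma\|_F)$. Averaging over $\Delta$ proves the first claim.

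Under the MANOVA model, $z\overset d=\tau\sqrt{\nu/3}\;Y$ with $Y=k^{-1}\sum_ja_jG_j^2$. This variable has mean one and variance at most $2/k$. By (20), replacing $Y$ by $1$ changes $\mathbb E\Phi(z)$ by at most $\frac12\mathbb E|Y-1|\le(2k)^{-1/2}$. $\square$
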